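# Effective Sparsity: Gaussian Matrices Have Asymptotically Optimal Distortion When $m\ll n\le \exp(m^{1/30})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well $m$ linear measurements can preserve the vectors in $\mathbb R^n$ whose effective sparsity $\tau_2(x)=\|x\|_1^2/\|x\|_2^2$ is at most $s$. We assume throughout that $n/m\to\infty$ and $\log n\le m^{1/30}$, and we write $L=\log(n/m)$. Suppose that $2sL/m\to t^2$. If $0<t<1$, the least distortion of an $m\times n$ matrix on these vectors tends to $(1+t)/(1-t)$, and Gaussian matrices attain this limit. If $t>1$, every matrix has distortion at least a positive power of $\min\{m,n/m\}$. Neither statement places any assumption on the matrix.

We also study the least effective sparsity of a nonzero null vector, which limits the $\tau_2$-model for sparse recovery. Among matrices satisfying a mild condition that excludes large clusters of aligned columns, its largest value is $(1+o(1))\,m/(2L)$, again attained by Gaussian matrices. Both results come from thresholding a least-norm solution.

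## 1 Introduction

In compressive sensing, a signal $x\in\mathbb R^n$ is observed through $b=Ax+z$, where $A\in\mathbb R^{m\times n}$ has far fewer rows than columns and $z$ is noise. A scale-invariant count of the significant entries of $x\neq0$ is the effective sparsity $\tau_2(x)=\|x\|_1^2/\|x\|_2^2$; see Lopes [11]. Jia, Prater-Bennette, Shen and Tripp [8] estimate $x$ by the $\tau_2$-model
$$
\bar\alpha=\inf\{\tau_2(x):\ \|Ax-b\|_2\le\epsilon,\ x\ne0\}. \tag{1}
$$
Their analysis is governed by the spherical section constant
$$
\alpha^*(A)=\min\{\tau_2(h):\ Ah=0,\ h\ne0\}.
$$
For $\epsilon=0$, they show that $\bar\alpha\le\alpha^*(A)$, that a solution exists when this inequality is strict, and that the auxiliary problem in Dinkelbach's procedure is unbounded for parameters above $\alpha^*(A)$. The same constant appears in the recovery guarantee of [16].

In the presence of noise, the size of $Ax$ matters as well. Let $\mathcal C_s=\{x:\|x\|_2=1,\ \tau_2(x)\le s\}$. The $\ell_1$-constrained singular values of Tang and Nehorai [14], and their ratio, are
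$$
\rho_s^-(A)=\min_{x\in\mathcal C_s}\|Ax\|_2,\qquad
\rho_s^+(A)=\max_{x\in\mathcal C_s}\|Ax\|_2,\qquad
\kappa_s(A)=\frac{\rho_s^+(A)}{\rho_s^-(A)}.
$$
We call $\kappa_s(A)$ the *distortion* of $A$, and set it to $\infty$ when $\rho_s^-(A)=0$. It is finite exactly when $s<\alpha^*(A)$. We ask how much effective sparsity $m$ measurements can accommodate, and whether a designed matrix can accommodate more than a Gaussian one.

The order of magnitude is classical. Write $L=\log(n/m)$. By the work of Kashin [9] and of Garnaev and Gluskin [5], the largest value of $\alpha^*(A)$ has order $m/L$. The constants are far apart, however. Gordon's inequality [6] gives $\alpha^*\ge(1-o(1))m/(2L)$ for Gaussian matrices, while the packing argument in [4, Proposition 2.1] gives $\alpha^*\le40\,m/L$ for all matrices. Lower bounds for linear dimension reduction, such as [10], are also sharp only up to a constant factor. Nor is it evident that a random matrix should be best. Algebraic frames have smaller coherence than Gaussian matrices, and random sections of some convex bodies are worse than the optimal ones [7]. For a given matrix, $\alpha^*(A)$ is hard even to approximate [1].

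We work in the regime
$$
n/m\to\infty,\qquad \log n\le m^{1/30}, \tag{2}
$$
which includes $n=m^c$ for every fixed $c>1$. Our results are as follows.

- **Distortion, for all matrices (Theorem 1).** Let $2sL/m\to t^2$. If $0<t<1$, then $\inf_A\kappa_s(A)\to(1+t)/(1-t)$. If $t>1$, then $\inf_A\kappa_s(A)$ grows at least as a power of $\min\{m,n/m\}$. Thus no linear map improves on Gordon's bound for $\mathcal C_s$, even in the constant.
- **Null vectors, for cluster-free matrices (Theorem 2).** If $A$ is cluster-free in the sense of Definition 1, then $\alpha^*(A)\le(1+o(1))m/(2L)$. This class contains Gaussian matrices, which attain the bound, and all unit-norm tight frames of coherence at most $L^{-25}$.

We do not prove the second statement for arbitrary matrices.

Our approach is constructive. For a suitable sparse Gaussian vector $u$, the least-norm solution $v$ of $Av=Au$ has $\ell_1$ norm at most about $\sqrt m\,\|u\|_2$. We keep the entries of $v$ that exceed roughly $\sqrt{2L}$ standard deviations and rescale them. This lowers the $\ell_1$ bound by the factor $\sqrt{2L}$ and hardly changes the measurements.

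For Gaussian $A$, the existence of such cheap representations, up to a constant, is the $\ell_1$-quotient property [15]. Here the matrix is fixed and all the randomness lies in $u$. Splitting a function of a Gaussian variable into a linear part and an uncorrelated remainder goes back to Bussgang [2] and is used in [13]. Our treatment of the remainder is in the spirit of the linearization of kernel matrices in [3].

Section 2 recalls Gordon's inequality. Section 3 analyzes the thresholded least-norm solution. Section 4 determines the optimal distortion, and Section 5 treats $\alpha^*(A)$ and the $\tau_2$-model. Section 6 concludes.

## 2 Gordon's Inequality

All matrices are real, and all limits are taken along sequences satisfying (2). In particular, $m\to\infty$ and $L\to\infty$. Inequalities are asserted for all sufficiently large $m$, and $C$ denotes an absolute constant that may change from line to line.

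For a symmetric matrix $M$, we write $M_J$ for the principal submatrix indexed by $J$, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms. A vector is $N$-sparse if it has at most $N$ nonzero entries. Such a vector, if nonzero, has $\tau_2\le N$. The standard normal density is $\varphi$.

Let $G$ be an $m\times n$ matrix with independent standard normal entries. Let $g$ be a standard normal vector in $\mathbb R^n$, and let $a_m=(1+o(1))\sqrt m$ be the expected norm of one in $\mathbb R^m$. Gordon [6] proved that, for every closed subset $\mathcal C$ of the unit sphere,
$$
a_m-\omega(\mathcal C)\le\mathbb E\min_{x\in\mathcal C}\|Gx\|_2\le\mathbb E\max_{x\in\mathcal C}\|Gx\|_2\le a_m+\omega(\mathcal C), \tag{3}
$$
where $\omega(\mathcal C)=\mathbb E\max_{x\in\mathcal C}\langle g,x\rangle$. The minimum and the maximum are $1$-Lipschitz functions of $G$, so each has variance at most one. The following consequence is standard.

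**Proposition 1.** *If $2sL/m\to t^2$ with $t>0$, then, with probability tending to one,*
$$
(1-t-o(1))\sqrt m\le\rho_s^-(G)\le\rho_s^+(G)\le(1+t+o(1))\sqrt m .
$$
*In particular, $\alpha^*(G)\ge(1-o(1))m/(2L)$ with probability tending to one.*

*Proof.* Put $\lambda=\sqrt{2L}$. For $x\in\mathcal C_s$,
$$
\langle g,x\rangle\le\lambda\sqrt s+\Big(\sum_j(|g_j|-\lambda)_+^2\Big)^{1/2}.
$$
Moreover,
$$
\mathbb E(|g_1|-\lambda)_+^2\le2\varphi(\lambda)\int_0^\infty y^2e^{-\lambda y}\,dy=\frac{4\varphi(\lambda)}{\lambda^3}=o(m/n).
$$
Hence $\omega(\mathcal C_s)\le(t+o(1))\sqrt m$. The first claim follows from (3) and Chebyshev's inequality. The second follows by letting $t$ increase to $1$. $\square$

## 3 Theoretical Analysis of the Thresholded Least-Norm Solution

From now on, let
$$
k=\lceil m/L^2\rceil .
$$
By (2), we have $k\to\infty$, $2k\le n$, $m/k\le L^2$ and $\sqrt{2k}\le2\sqrt m/L$.

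### 3.1 A Sparse Subspace and a Threshold Function

The first lemma provides the subspace from which $u$ is drawn.

**Lemma 1.** *Let $Q\in\mathbb R^{n\times n}$ be positive semidefinite with $\operatorname{tr}Q\le m$. There is a $k$-dimensional subspace $W$ consisting of $2k$-sparse vectors, with orthogonal projector $\Pi$, such that*
$$
\operatorname{tr}(\Pi Q)\le\frac{km}{n}\qquad\text{and}\qquad\langle Qu,u\rangle\le\frac{2m}{n}\|u\|_2^2\quad\text{for all }u\in W. \tag{4}
$$

*Proof.* Let $U$ index the $2k$ smallest diagonal entries of $Q$, so that $\operatorname{tr}Q_U\le2km/n$. Let $0\le\lambda_1\le\dots\le\lambda_{2k}$ be the eigenvalues of $Q_U$, and let $W$ be spanned by the first $k$ eigenvectors, extended by zero outside $U$. Then $\lambda_1+\dots+\lambda_k\le km/n$ and $k\lambda_k\le\lambda_{k+1}+\dots+\lambda_{2k}\le2km/n$. $\square$

For $\theta\ge2$, define
$$
f(y)=\frac{\operatorname{sgn}(y)}{2\varphi(\theta)}\,\mathbf 1_{\{|y|>\theta\}} .
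$$
For jointly normal standard variables $\xi,\xi'$ with correlation $r$, set
$$
K(r)=\mathbb E\big[(f(\xi)-\xi)(f(\xi')-\xi')\big].
$$

**Lemma 2.** *The following statements hold.*

(i) $\mathbb E|f(\xi)|\le1/\theta$ *and* $\mathbb Ef(\xi)^2\le e^{\theta^2/2}$.

(ii) $|K(r)|\le e^{\theta^2/2}$ *for all* $r\in[-1,1]$.

(iii) $|K(r)|\le C\theta^4|r|^3$ *whenever* $|r|\le\theta^{-2}$.

*Proof.* Item (i): Since $\mathbb P(|\xi|>\theta)\le2\varphi(\theta)/\theta$, we have $\mathbb E|f(\xi)|\le1/\theta$ and $\mathbb Ef(\xi)^2\le1/(2\theta\varphi(\theta))\le e^{\theta^2/2}$.

Item (ii): The normalization of $f$ gives $\mathbb E[\xi f(\xi)]=1$, and hence $\mathbb E[\xi'f(\xi)]=r$. Therefore
$$
K(r)=\mathbb E[f(\xi)f(\xi')]-r .
$$
By the Cauchy–Schwarz inequality, $|K(r)|\le K(1)\le\mathbb Ef(\xi)^2$.

Item (iii): Let $p(r)=\mathbb P(\xi>\theta,\ \xi'>\theta)$. By symmetry,
$$
K(r)=\frac{p(r)-p(-r)}{2\varphi(\theta)^2}-r .
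$$
Plackett's identity [12] states that $p'(r)$ is the joint density at $(\theta,\theta)$, that is,
$$
p'(r)=\frac{e^{-\theta^2/(1+r)}}{2\pi\sqrt{1-r^2}} .
$$
It follows that
$$
K'(r)=\frac1{\sqrt{1-r^2}}\,\exp\Big(-\frac{\theta^2r^2}{1-r^2}\Big)\cosh\Big(\frac{\theta^2r}{1-r^2}\Big)-1 .
$$
For $|r|\le\theta^{-2}\le1/4$, each of the three factors is $1+O(\theta^4r^2)$. Integrating from $K(0)=0$ gives the bound. $\square$

### 3.2 The Construction

**Algorithm 1** (thresholded least-norm solution).

*Input:* an orthogonal projector $P$ on $\mathbb R^n$, a matrix $Q\succeq P$ with $\operatorname{tr}Q\le m$, and $\theta\ge2$.

1. Take $W$ from Lemma 1, and draw a standard normal vector $u$ in $W$.
2. Set $v=Pu$, $\sigma_j=(\mathbb Ev_j^2)^{1/2}$ and $\bar\sigma=\sqrt{km}/n$.
3. Set $T=\{j:\ \sigma_j\ge\bar\sigma/L,\ P_{jj}\le L^2m/n\}$.
4. Set $w_j=\sigma_jf(v_j/\sigma_j)$ for $j\in T$, and $w_j=v_j$ for $j\notin T$.

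*Output:* $u$, $w$, and the error $e=w-v$, which is supported on $T$.

The next proposition is the main estimate of the paper. Its last inequality controls the image of $e$ under any matrix with bounded columns.

**Proposition 2.** *Let $N\ge1$ be an integer and let $0<\gamma\le L^{-7}$. Suppose that*
$$
\|P_J\|\le\gamma N\,\frac mn\qquad\text{whenever }|J|\le N, \tag{5}
$$
*and that*
$$
\theta^2:=2L-2\log(N/\sqrt\gamma)\ge L/4 . \tag{6}
$$
*Then the output of Algorithm 1 satisfies*
$$
\mathbb E\|w\|_1\le(1+o(1))\frac{\sqrt{km}}{\theta},\qquad
\mathbb E\|w\|_2^2\le\sqrt\gamma\,k,\qquad
\sum_{i,j}|\mathbb E\,e_ie_j|\le C\sqrt\gamma\,L^8k . \tag{7}
$$

*Proof.* The covariance matrix of $v$ is $\Sigma=P\Pi P$. Its nonzero eigenvalues are those of $\Pi P\Pi$, and its range lies in that of $P$. Since $P\preceq Q$, (4) gives
$$
\sum_j\sigma_j^2=\operatorname{tr}\Sigma\le\frac{km}n,\qquad
\Sigma\preceq\frac{2m}nP,\qquad
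\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma\le2m\bar\sigma^2 . \tag{8}
$$
By (6), we also have $4\le\theta^2\le2L$ and
$$
N e^{\theta^2/2}\sum_j\sigma_j^2\le\frac{n}{m}\sqrt\gamma\cdot\frac{km}{n}=\sqrt\gamma\,k . \tag{9}
$$

*Step 1: the norms of $w$.* By (8) and the Cauchy–Schwarz inequality, $\sum_j\sigma_j\le\sqrt{km}$. The indices with $\sigma_j<\bar\sigma/L$ contribute at most $\sqrt{km}/L$ to this sum. Since $\operatorname{tr}P\le m$, at most $n/L^2$ indices have $P_{jj}>L^2m/n$, and they contribute at most $(n/L^2)^{1/2}(km/n)^{1/2}=\sqrt{km}/L$. Lemma 2(i) now gives
$$
\mathbb E\|w\|_1\le\sqrt{km}\,\Big(\frac1\theta+\frac2L\Big)=(1+o(1))\frac{\sqrt{km}}\theta .
$$
The same lemma gives $\mathbb E\|w\|_2^2\le e^{\theta^2/2}\sum_j\sigma_j^2$, which is at most $\sqrt\gamma\,k$ by (9).

*Step 2: few entries of $v$ are strongly correlated.* For $i,j\in T$, let $r_{ij}=\Sigma_{ij}/(\sigma_i\sigma_j)$. The matrix $R=(r_{ij})$ is the Gram matrix of a family of unit vectors $z_j$. Put $r_0=\sqrt{2\gamma}\,L^2$. If $i\in T$, $J\subset T$ and $|J|\le N$, then (5) and (8) give
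$$
\sum_{j\in J}r_{ij}^2\le\Big\|\sum_{j\in J}z_jz_j^\top\Big\|=\|R_J\|
\le\frac{L^2}{\bar\sigma^2}\cdot\frac{2m}n\cdot\gamma N\frac mn
=2\gamma NL^2\frac mk\le Nr_0^2 .
$$
Hence, for each $i\in T$, fewer than $N$ indices $j\in T$ satisfy $|r_{ij}|>r_0$.

*Step 3: the error.* For $i,j\in T$, we have $\mathbb E\,e_ie_j=\sigma_i\sigma_jK(r_{ij})$.

Consider first the pairs with $|r_{ij}|>r_0$. Using Lemma 2(ii), the inequality $\sigma_i\sigma_j\le(\sigma_i^2+\sigma_j^2)/2$, Step 2 and (9), we obtain
$$
\sum_{|r_{ij}|>r_0}|\mathbb E\,e_ie_j|\le Ne^{\theta^2/2}\sum_j\sigma_j^2\le\sqrt\gamma\,k .
$$

For the remaining pairs, note that $\theta^2r_0\le2\sqrt{2\gamma}\,L^3\le1$. Lemma 2(iii) applies, and (8) yields
$$
\sum_{|r_{ij}|\le r_0}|\mathbb E\,e_ie_j|
\le C\theta^4r_0\sum_{i,j\in T}\frac{\Sigma_{ij}^2}{\sigma_i\sigma_j}
\le C\theta^4r_0\,\frac{L^2}{\bar\sigma^2}\,\|\Sigma\|_F^2
\le C\sqrt\gamma\,L^6m .
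$$
Since $m\le L^2k$, adding the two contributions completes the proof. $\square$

To pass from expectations to a single outcome without losing a constant factor, we use an elementary fact. If $Y\ge0$ is a random variable and $\mathcal E$ is an event of positive probability, then
$$
Y\le\mathbb EY/\mathbb P(\mathcal E)\quad\text{for some outcome in }\mathcal E. \tag{10}
$$

## 4 Gaussian Matrices Have Asymptotically Optimal Distortion

We first apply Proposition 2 to a matrix that is only assumed to be bounded on very sparse vectors.

**Proposition 3.** *Let $D\ge1$, possibly depending on $m$, satisfy $\log D\le L/10$, and let $N=\lceil D^6L^{18}\rceil$. Suppose that $A\in\mathbb R^{m\times n}$ satisfies $\|Ax\|_2\le D\|x\|_2$ for all $N$-sparse $x$. Then there are a $2k$-sparse unit vector $u$ and a vector $w$ such that*
$$
\|A(u-w)\|_2=o(1),\qquad\|w\|_2=o(1),\qquad
\|w\|_1\le(1+o(1))\sqrt{\frac m{2L-16\log D}} .
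$$

*Proof.* Put $\zeta=n/(mL)$. Let $P$ project onto the span of the eigenvectors of $A^\top A$ with eigenvalue at least $\zeta$, and set
$$
Q=P+\zeta^{-1}(I-P)A^\top A(I-P).
$$
The matrix $Q$ has rank at most $m$ and eigenvalues in $[0,1]$, so $\operatorname{tr}Q\le m$. Clearly $Q\succeq P$.

Since $P\preceq\zeta^{-1}A^\top A$, we have $\|P_J\|\le D^2L\,m/n$ for $|J|\le N$. Thus (5) holds with $\gamma=D^{-4}L^{-17}$. For this choice,
$$
\theta^2=2L-16\log D-O(\log L)=(1+o(1))(2L-16\log D),
$$
because $2L-16\log D\ge2L/5$. In particular, (6) holds.

Run Algorithm 1 and write $u-w=(I-P)u-e$. By (4),
$$
\|A(I-P)u\|_2^2\le\zeta\langle Qu,u\rangle\le\frac2L\|u\|_2^2 .
$$
The columns of $A$ have norm at most $D$, so (7) gives
$$
\mathbb E\|Ae\|_2^2=\sum_{i,j}(A^\top A)_{ij}\,\mathbb E\,e_ie_j\le CD^2\sqrt\gamma\,L^8k=CL^{-1/2}k .
$$
Also $\mathbb E\|w\|_2^2=o(k)$, and $\|u\|_2^2/k\to1$ in probability. By Markov's inequality, there is an event of probability $1-o(1)$ on which
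$$
\|u\|_2=(1+o(1))\sqrt k,\qquad\|w\|_2=o(\sqrt k),\qquad\|A(u-w)\|_2=o(\sqrt k).
$$
By (7) and (10), some outcome in this event has $\|w\|_1\le(1+o(1))\sqrt{km}/\theta$. Dividing $u$ and $w$ by $\|u\|_2$ finishes the proof. $\square$

A matrix of small distortion satisfies the hypothesis of Proposition 3 after rescaling. This leads to our main result.

**Theorem 1.** *Assume (2), and let $2sL/m\to t^2$ with $0<t<\infty$. The following statements hold, where the infima run over all $A\in\mathbb R^{m\times n}$.*

(i) *If $t<1$, then*
$$
\inf_A\kappa_s(A)\longrightarrow\frac{1+t}{1-t},
$$
*and $\kappa_s(G)$ tends to the same limit in probability.*

(ii) *If $t=1$, then $\inf_A\kappa_s(A)\to\infty$.*

(iii) *If $t>1$, then for all sufficiently large $m$,*
$$
\inf_A\kappa_s(A)\ge\min\big\{m^{1/20},\ (n/m)^{(1-t^{-2})/10}\big\}.
$$

*Proof.* Consider any sequence of matrices for which $D=\kappa_s(A)$ satisfies
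$$
D\le m^{1/20}\qquad\text{and}\qquad\log D\le L/10 . \tag{11}
$$
Rescale $A$ so that $\rho_s^-(A)=1$ and $\rho_s^+(A)=D$. The integer $N=\lceil D^6L^{18}\rceil$ satisfies
$$
NL\le2m^{3/10+19/30}=o(m),
$$
so $N\le s$. Hence every $N$-sparse unit vector lies in $\mathcal C_s$, and Proposition 3 provides $u$ and $w$. Since $2k\le s$, we also have
$$
\|Au\|_2\ge1,\qquad\|u\|_1\le\sqrt{2k}=o\big(\sqrt{m/L}\big). \tag{12}
$$

Item (i): Proposition 1 gives $\kappa_s(G)\le(1+t)/(1-t)+o(1)$ with probability tending to one. For the matching lower bound, it suffices to consider sequences with bounded $D$, and these satisfy (11).

Fix $0<t'<t$ and put $x_\pm=u\pm t'w$. By Proposition 3 and (12),
$$
\|x_\pm\|_2=1+o(1),\qquad\|x_\pm\|_1\le(t'+o(1))\sqrt{\frac m{2L}} .
$$
Thus $\tau_2(x_\pm)\le s$. On the other hand, $\|Aw-Au\|_2=o(1)$ implies
$$
\|Ax_\pm\|_2=(1\pm t')\|Au\|_2+o(1).
$$
Since $\|Au\|_2\ge1$, we conclude that
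$$
D\ge\frac{\|Ax_+\|_2/\|x_+\|_2}{\|Ax_-\|_2/\|x_-\|_2}=\frac{1+t'}{1-t'}+o(1).
$$
Letting $t'$ increase to $t$ proves (i).

Item (ii): The distortion is nondecreasing in $s$, so this follows from (i).

Item (iii): If the claim fails, then along a subsequence there are matrices with $D$ below the stated minimum. These satisfy (11), and
$$
2L-16\log D\ge2L\Big(\frac15+\frac4{5t^2}\Big).
$$
Put $h=u-w$. By Proposition 3 and (12), we have $\|h\|_2=1+o(1)$ and
$$
\frac{\tau_2(h)}s\le\frac5{t^2+4}+o(1)<1 .
$$
Hence $\|Ah\|_2\ge\|h\|_2$, which contradicts $\|Ah\|_2=o(1)$. $\square$

Item (i) can be read as a sample complexity. Under (2), distortion at most a fixed $D>1$ on $\mathcal C_s$ requires
$$
m\ge(2-o(1))\Big(\frac{D+1}{D-1}\Big)^2\,s\log\frac nm ,
$$
and Gaussian matrices attain this bound. Item (iii) shows that tolerating a very large distortion does not help. When $n=m^c$ with $c>1$, even distortion $m^{o(1)}$ requires $m\ge(2-o(1))\,s\log(n/m)$.

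## 5 The Spherical Section Constant and the $\tau_2$-Model

### 5.1 Noiseless Measurements

The vector $u-w$ above lies only approximately in $\operatorname{Ker}(A)$. To obtain an exact null vector, we impose a condition on the row space.

**Definition 1.** Let $P$ be the orthogonal projector onto the row space of $A\in\mathbb R^{m\times n}$. A sequence of such matrices is *cluster-free* if there are integers $N\ge1$ with $\log N=o(L)$ such that
$$
\|P_J\|\le L^{-24}N\,\frac mn\qquad\text{whenever }|J|\le N .
$$

When $A$ has full row rank, the diagonal entries of $P$ average $m/n$. A set of $N$ identical columns with this diagonal value would give $\|P_J\|=Nm/n$. The definition asks only for a polylogarithmic saving over that extreme, at a single order $N=(n/m)^{o(1)}$.

**Example 1.** Fix $D,c>0$ and let $N=\lceil L^{25}\rceil$. Suppose that $\|Ax\|_2\le D\|x\|_2$ for all $N$-sparse $x$, and that the nonzero eigenvalues of $A^\top A$ are at least $cn/m$. Then
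$$
\|P_J\|\le\frac{D^2}{c}\cdot\frac mn\le L^{-24}N\frac mn\qquad\text{for }|J|\le N,
$$
so $A$ is cluster-free.

By Gershgorin's theorem, this covers every matrix with unit columns, $AA^\top=(n/m)I$ and coherence at most $L^{-25}$. Equiangular tight frames and unions of mutually unbiased bases are of this kind.

**Example 2.** With probability tending to one, $G/\sqrt m$ satisfies the hypotheses of Example 1. Proposition 1 with $s=m/(2L)\ge\lceil L^{25}\rceil$ gives $D=3$. Inequality (3), applied to $G^\top$ on the unit sphere of $\mathbb R^m$, together with the variance bound, gives $c=1/2$.

**Theorem 2.** *Assume (2). Every cluster-free sequence of matrices satisfies*
$$
\alpha^*(A)\le(1+o(1))\,\frac m{2\log(n/m)} .
$$
*The constant is sharp: $2L\,\alpha^*(G)/m\to1$ in probability.*

*Proof.* Apply Proposition 2 to the row-space projector $P$, with $Q=P$ and $\gamma=L^{-24}$. Since $\log N=o(L)$, we have $\theta^2=(2-o(1))L$. Define
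$$
h=u-w+Pe .
$$
Because $w=Pu+e$, we have $Ph=0$, and hence $Ah=0$.

The error $e$ is supported on $T$, and $|P_{ij}|\le(P_{ii}P_{jj})^{1/2}\le L^2m/n$ for $i,j\in T$. By (7),
$$
\mathbb E\|Pe\|_2^2=\sum_{i,j\in T}P_{ij}\,\mathbb E\,e_ie_j\le\frac{C}{L^2}\cdot\frac{km}n .
$$
Therefore $\mathbb E\|Pe\|_1\le\sqrt n\,\mathbb E\|Pe\|_2\le C\sqrt{km}/L$. Similarly, $\mathbb E\|u\|_1\le\sqrt{2k}\,\sqrt k\le2\sqrt{km}/L$. Together with (7), these bounds give
$$
\mathbb E\|h\|_1\le(1+o(1))\sqrt{\frac{km}{2L}} .
$$
Both $\mathbb E\|w\|_2^2$ and $\mathbb E\|Pe\|_2^2$ are $o(k)$, so $\|h\|_2\ge(1-o(1))\sqrt k$ on an event of probability $1-o(1)$. By (10), some outcome in this event has $\tau_2(h)\le(1+o(1))m/(2L)$.

The last assertion follows from Example 2 and Proposition 1. $\square$

Recall from [8] that Dinkelbach's procedure for (1) is based on the function
$$
F(\alpha)=\inf\{\|x\|_1^2-\alpha\|x\|_2^2:\ \|Ax-b\|_2\le\epsilon\}.
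$$

**Corollary 1.** *Assume (2), let $A$ be cluster-free, and fix $\delta>0$. For all sufficiently large $m$, and for all $b$ and $\epsilon\ge0$ for which (1) is feasible,*
$$
\bar\alpha<(1+\delta)\frac m{2L}\qquad\text{and}\qquad F\Big((1+\delta)\frac m{2L}\Big)=-\infty .
$$
*In particular, a signal with $r$ nonzero entries of equal magnitude is not a solution of (1) when $r\ge(1+\delta)m/(2L)$, whatever its support and signs.*

*Proof.* By Theorem 2, there is a null vector $h$ with $\tau_2(h)<(1+\delta)m/(2L)$. If $x_0$ is feasible, then so is $x_0+\lambda h$ for every $\lambda$. Letting $\lambda\to\infty$ proves both displayed claims. A signal with $r$ nonzero entries of equal magnitude has $\tau_2=r$, which gives the last claim. $\square$

### 5.2 Noisy Measurements

When the constraint in (1) has some slack, the condition on the row space can be replaced by an upper bound on very sparse vectors.

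**Corollary 2.** *Assume (2), and fix $D\ge1$ and $\eta>0$. Suppose that $\|Ax\|_2\le D\|x\|_2$ for all $\lceil L^{19}\rceil$-sparse $x$. If some $x_0\ne0$ satisfies*
$$
\tau_2(x_0)=O(m/L)\qquad\text{and}\qquad\|Ax_0-b\|_2\le\epsilon-\eta\|x_0\|_2,
$$
*then $\bar\alpha\le(1+o(1))m/(2L)$.*

*Proof.* Take $u$ and $w$ from Proposition 3, and put $h=u-w$. Then $\|h\|_2=1+o(1)$, $\|h\|_1\le(1+o(1))\sqrt{m/(2L)}$ and $\|Ah\|_2=o(1)$.

Choose $\lambda\to\infty$ so slowly that $\lambda\|Ah\|_2\le\eta$. The vector $x=x_0+\lambda\|x_0\|_2\,h$ is feasible, and
$$
\sqrt{\tau_2(x)}\le\frac{\sqrt{\tau_2(x_0)}+\lambda\|h\|_1}{\lambda\|h\|_2-1}\le(1+o(1))\sqrt{\frac m{2L}} .\qquad\square
$$

## 6 Conclusion

For $n/m\to\infty$ and $\log n\le m^{1/30}$, we have determined the asymptotically least distortion of any linear map on vectors of effective sparsity at most $s$, for $s$ of order $m/\log(n/m)$. Bounded distortion is possible below the threshold $s=m/(2\log(n/m))$ and impossible above it. Below the threshold, Gaussian matrices are asymptotically optimal. For cluster-free matrices, the same threshold bounds the spherical section constant, and therefore the effective sparsity of every solution of the $\tau_2$-model.

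These results are asymptotic, and the exponents $1/30$ and $24$ have not been optimized. Two questions are not settled here. The first is whether Theorem 1(i) holds whenever $n/m\to\infty$ and $\log n=o(m)$. The second is whether Theorem 2 holds throughout (2) without the cluster-free condition. That would give the sharp constant in the Kashin–Garnaev–Gluskin theorem over this whole range.
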